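\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Global identifiability and greedy reconstruction for the bilinear Schr\"odinger equation in dimension at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}

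\begin{document}
\maketitle

\begin{abstract}
Greedy reconstruction algorithms design laser fields from which a Hamiltonian is to be recovered by measuring one overlap at one final time. We study what such measurements identify for the Schr\"odinger equation on $\R^d$, started in a bound state. The potential is continuous and bounded below, apart from finitely many Coulomb centers when $d\ge3$. The dipole function is continuous, nonconstant, and affine up to a term vanishing at infinity; if it is exactly affine, the potential must have a finite limit at infinity. For $d\le 3$ we prove that the response to all fields, unless it vanishes identically, determines both functions up to a common rigid motion and an additive constant in the potential. No genericity or controllability is assumed, the final time is arbitrary, and for bounded dipoles arbitrarily weak fields suffice. The statement is false for every $d\ge4$, even for a known harmonic potential. We also introduce a pairwise greedy algorithm. If its subproblems are solved exactly, it converges globally on any compact set of bounded dipole operators, and it terminates if this set lies in a finite-dimensional space. For $d\le3$ and a known potential without symmetries, it reconstructs every dipole in a prescribed compact set of continuous functions vanishing at infinity.
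\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in quantum control is to recover the potential and the dipole moment of a system from its response to laser fields. Maday and Salomon \cite{MS} proposed to do this with very little information per experiment. A field $\epsilon$ is applied on $[0,T]$, and only the number $\varphi(\epsilon)=\scp{\psi_1,\psi(T)}$ is recorded. Their greedy reconstruction (GR) algorithm computes finitely many fields offline. The aim is that any operator which fits the data for these fields also fits the data for all fields, and is therefore the true one.

Buchwald, Ciaramella and Salomon \cite{BCS} carried out this program for linear systems with an unknown control matrix. There, the observability matrix describes what all fields together can identify, and the GR algorithm, with a suitable basis, identifies exactly that. Their later work \cite{BCS2} gives local convergence results for nonlinear problems and a global analysis of one specific case. For the Hamiltonian problem, both halves of a global theory are still needed: a description of what can be identified, and a greedy procedure that identifies it.

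The classical uniqueness theorems for this problem concern $N$-level models. In \cite{LMRT} the dipole matrix is determined up to phases from all populations at all times, assuming controllability and nondegenerate transitions; see also \cite{FT,BY}. In \cite{LTRR} one population at one large time gives local uniqueness. Results for the partial differential equation typically use function-valued data, such as boundary measurements \cite{BM} or the whole initial-to-final-state map \cite{CCPZ}. A probabilistic relative of our problem is the reconstruction of a scenery on a torus from its values along a random path \cite{Gross}.

The main goal of this work is to settle the identifiability question for
\[
i\partial_t\psi=(-\Delta+V+\epsilon(t)\mu)\psi\quad\text{on }\R^d,\qquad d\le3,
\]
in the following class, made precise in Assumption \ref{ass}. The potential $V$ is continuous and bounded below, up to Coulomb centers. The dipole $\mu$ is continuous and asymptotically affine, and if it is exactly affine then $V$ has a finite limit at infinity. The initial state is a bound state. Theorem \ref{thm:main} shows that, if $\mu$ is nonconstant and $\varphi\not\equiv0$, then $\varphi$ determines \emph{both} $\mu$ and $V$ up to a rigid motion and an additive constant in $V$. Neither the initial state nor the detector $\psi_1$ has to be known. The spectrum may be degenerate or partly continuous, and $\mu$ may be supported in an arbitrarily small ball. Thus the phase ambiguities of $N$-level models disappear, except for those induced by motions of space. The restriction on the dimension is sharp: Theorem \ref{thm:four} gives an explicit counterexample for every $d\ge4$.

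Our second goal is a greedy algorithm with a global guarantee. The GR algorithm has none, as Example \ref{ex:GR} shows. We replace its sweep over a basis by a search over pairs of operators. With exactly solved subproblems, the resulting algorithm converges on every compact set of bounded dipole operators (Theorem \ref{thm:greedy}). This includes the matrix setting of \cite{MS,BCS}.

The identifiability proof borrows several ideas. Distance functions are extracted from the wave group as in Belishev's boundary control method \cite{Belishev,BD}, using Tataru's theorem \cite{Tataru}. Short evolutions conjugated by large phases are familiar from high-velocity inverse scattering \cite{EW} and, together with dilations, from small-time control; see \cite{BP} and the references therein. They lead us to a transnormal equidistant decomposition of $\R^d$ in the sense of \cite{KL,LW}. We find its center by a soul construction, in the spirit of \cite{CG,Boltner}. Equidistant decompositions of the two-sphere with connected fibers are classified in \cite{Sukh}. Our fibers may be disconnected, and we prove the geometric facts that we need directly. In dimension three, geometry leaves some spurious matchings, and these are excluded by a parity argument.

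Section \ref{sec:notation} fixes the notation, and Section \ref{sec:setting} states the reconstruction problem. Section \ref{sec:ident} contains the identifiability analysis. Section \ref{sec:greedy} presents the new algorithm and its convergence, and Section \ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}

Scalar products $\scp{\cdot,\cdot}$ are antilinear in the first argument, and $x\cdot y$ is the Euclidean product. The space $C_0(\R^d)$ consists of the real continuous functions vanishing at infinity, with the supremum norm. Rigid motions include reflections. A \emph{symmetry} of $V$ is a rigid motion $\Lambda\neq\mathrm{id}$ with $V\circ\Lambda=V$. Functions are identified with multiplication operators, and $p=-i\nabla$.

A self-adjoint operator is \emph{affiliated} with a von Neumann algebra $\cM$ if its unitary group lies in $\cM$. We use two standard facts.
\begin{itemize}
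\item[(F1)] If the domains of finitely many affiliated operators contain $C_c^\infty$, and a real linear combination of them is essentially self-adjoint on $C_c^\infty$, then its closure is affiliated. Indeed, the combination defined on the intersection of the domains has the same closure, and it commutes with all unitaries in the commutant $\cM'$.
\item[(F2)] If $C_c^\infty$ is a core for the self-adjoint operators $A_n$ and $A$, and $A_nu\to Au$ for $u\in C_c^\infty$, then $g(A_n)\to g(A)$ strongly for bounded continuous $g$ \cite[Theorems VIII.20 and VIII.25]{RS}. In particular, $A$ is affiliated if all $A_n$ are.
\end{itemize}

\section{Hamiltonian reconstruction for the Schr\"odinger equation}\label{sec:setting}

Fix $T>0$ and consider
\begin{equation}\label{eq:S}
i\partial_t\psi=(-\Delta+V+\epsilon(t)\mu)\psi,\qquad \psi(0)=\psi_0,\qquad \varphi(\epsilon):=\scp{\psi_1,\psi(T)}.
\end{equation}

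\begin{assumption}\label{ass}
The system $(V,\mu,\psi_0,\psi_1)$ on $\R^d$ has the following properties.
\begin{itemize}
\item[(a)] $V=V_b+V_c$, where $V_b$ is real, continuous and bounded below, and $V_c=\sum_n q_n|x-X_n|^{-1}$ is a finite sum with $q_n\in\R$. If $d\le2$, then $V_c=0$.
\item[(b)] $\mu(x)=a\cdot x+b+m(x)$ with $a\in\R^d$, $b\in\R$ and $m\in C_0(\R^d)$. If $m=0$ and $a\ne0$, then $V_b$ has a finite limit at infinity.
\item[(c)] $\psi_0$ is a normalized eigenfunction of $-\Delta+V$, with eigenvalue $\lambda$, and $\psi_1\in L^2(\R^d)$.
\end{itemize}
\end{assumption}

The operators $-\Delta+V+c\mu$, $c\in\R$, are essentially self-adjoint on $C_c^\infty$ \cite[Theorems X.29 and X.38]{RS}. Hence $\varphi(\epsilon)$ is defined for every real step function $\epsilon$. By Hardy's inequality, on the domain of $-\Delta+V$ we have
\begin{equation}\label{eq:form}
\norm{\nabla u}^2\le 2\scp{u,(-\Delta+V)u}+C\norm{u}^2 .
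\end{equation}
Note also that $\arctan V$ extends continuously to all of $\R^d$.

If $\mu$ is bounded, then $\varphi(\epsilon)$ is defined for all $\epsilon\in L^2(0,T;\R)$ by the Dyson series, and $s\mapsto\varphi(s\epsilon)$ is entire. In this case $\varphi$ is determined by its restriction to
\[
E_{ad}:=\{\epsilon\in L^2(0,T;\R):\norm{\epsilon}_{L^2}\le\varrho\},
\]
where $\varrho>0$ is fixed and arbitrarily small.

In \cite{MS,BCS} only the dipole is unknown, and one writes $\varphi(\mu,\epsilon)$. If the true dipole $\mu^\star$ lies in a set $\cK$ of bounded candidates, the ideal reconstruction problem is
\begin{equation}\label{eq:minmax}
\min_{\mu\in\cK}\ \max_{\epsilon\in E_{ad}}|\varphi(\mu^\star,\epsilon)-\varphi(\mu,\epsilon)|^2 .
\end{equation}
In practice one computes fields $\epsilon^1,\dots,\epsilon^k$ offline and solves the online problem
\begin{equation}\label{eq:online}
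\min_{\mu\in\cK}\ \sum_{n=1}^k|\varphi(\mu^\star,\epsilon^n)-\varphi(\mu,\epsilon^n)|^2 .
\end{equation}
This raises two questions.
\begin{enumerate}
\item Which systems have the same response? In particular, what are the solutions of \eqref{eq:minmax}?
\item Can a greedy algorithm produce fields for which \eqref{eq:online} has the same solutions as \eqref{eq:minmax}, for every $\mu^\star$?
\end{enumerate}
They are treated in Sections \ref{sec:ident} and \ref{sec:greedy}, respectively.

\section{Identifiability analysis}\label{sec:ident}

Consider two systems $(V_j,\mu_j,\psi_{0,j},\psi_{1,j})$, $j=1,2$, on $\R^d$ that satisfy Assumption \ref{ass}, with eigenvalues $\lambda_j$ and responses $\varphi_j$. We place them on the disjoint union $Z=Z_1\sqcup Z_2$ of two copies of $\R^d$. Vector operations are performed within a component, and points of different components are at infinite distance. Up to the proof of Theorem \ref{thm:main}, $V$ and $\mu$ denote the functions on $Z$ that equal $V_j-\lambda_j$ and $\mu_j$ on $Z_j$. We set
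\[
H=-\Delta+V,\qquad \Psi=\psi_{0,1}\oplus\psi_{0,2},\qquad \Phi=e^{i\lambda_1T}\psi_{1,1}\oplus(-e^{i\lambda_2T}\psi_{1,2}).
\]
Let $\cM$ be the von Neumann algebra on $L^2(Z)$ generated by the unitary groups of $H$ and $\mu$. Let $P\in\cM'$ be the projection onto $L^2(Z_1)$.

\subsection{From the data to an equivalence relation}

The first lemma reduces equality of the responses to a property of $\cM$.

\begin{lemma}[The data in algebraic form]\label{lem:data}
If $\varphi_1=\varphi_2$ on all step functions, then $\scp{\Phi,A\Psi}=0$ for all $A\in\cM$. If in addition $\varphi_1\not\equiv0$, then $P\notin\cM$.
\end{lemma}

\begin{proof}
Take a field that first vanishes and then, up to time $T$, takes the values $c_1,\dots,c_n$ for durations $t_1,\dots,t_n$. Since $H\Psi=0$, the hypothesis gives
\[
\scp{\Phi,e^{-it_n(H+c_n\mu)}\cdots e^{-it_1(H+c_1\mu)}\Psi}=0\qquad\text{for }t_k\ge0,\ \textstyle\sum_kt_k\le T .
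\]
By (F2), $e^{-i(\tau H+s\mu)}\to e^{-is\mu}$ strongly as $\tau\downarrow0$. Therefore
\[
\scp{\Phi,e^{-it_nH}e^{-is_n\mu}\cdots e^{-it_1H}e^{-is_1\mu}\Psi}=0\qquad\text{for }s_k\in\R,\ 0<t_k<T/n .
\]
As $H$ is bounded below, the left-hand side is, in each $t_k$ separately, holomorphic in the lower half-plane and continuous up to the real axis. By Schwarz reflection, applied to one variable at a time, it vanishes for all real $t_k$. These products form a group whose linear span is strongly dense in $\cM$, which proves the first claim.

By (F1), the propagator $U_\epsilon$ of $H+\epsilon(t)\mu$ lies in $\cM$. If $P\in\cM$, then $\varphi_1(\epsilon)=\scp{\Phi,PU_\epsilon\Psi}=0$ for every $\epsilon$.
\end{proof}

In Lemmas \ref{lem:equi}--\ref{lem:parity} we assume only that
\begin{equation}\label{eq:standing}
P\notin\cM\quad\text{and}\quad\mu_1\text{ is not constant}.
\end{equation}
Let $\cC$ be the set of real continuous functions on $Z$ that are affiliated with $\cM$. It is an algebra containing $\mu$ and the constants. It is closed under composition with continuous functions and under locally uniform limits. Define
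\[
x\sim y\quad\Longleftrightarrow\quad f(x)=f(y)\ \text{ for all }f\in\cC .
\]
The classes $[x]$ are closed. A union of classes is called \emph{saturated}. By the Stone--Weierstrass theorem on compact subsets of $Z$, every real continuous function that is constant on classes belongs to $\cC$. Our plan is to show that $V$ is constant on classes, and that some rigid motion $\Lambda:Z_1\to Z_2$ satisfies $x\sim\Lambda x$ for all $x$.

We need Tataru's unique continuation theorem in the following form; see \cite{Tataru} and \cite[Section 3]{LL}. Let $\Omega\subset\R^d$ be open and connected, with intrinsic distance $\dist_\Omega$. Let $A\subset\Omega$ be open and $q\in L^\infty_{\rm loc}(\Omega)$. If $w\in H^1_{\rm loc}((-r,r)\times\Omega)$ solves $\partial_t^2w-\Delta w+qw=0$ and vanishes on $(-r,r)\times A$, then $w=0$ where $|t|+\dist_\Omega(x,A)<r$.

\begin{lemma}[The classes are equidistant]\label{lem:equi}
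Every nonempty saturated set $S$ meets both components, and $\dist(\cdot,S)\in\cC$.
\end{lemma}

\begin{proof}
First let $A=\{f<c\}$ be nonempty, with $f\in\cC$. Put $A^r=\{\dist(\cdot,A)<r\}$ and $W(t)=\cos(t\sqrt H)\in\cM$. We claim that
\begin{equation}\label{eq:BC}
\overline{\operatorname{span}}\,\{W(t)u:\ u\in L^2(A),\ |t|<r\}=L^2(A^r).
\end{equation}
The inclusion $\subset$ is finite speed of propagation. It is classical for bounded potentials. It extends to $V$ by (F2), applied to the truncations $\max(-n,\min(V,n))$, whose Schr\"odinger operators have a common lower bound.

Conversely, let $v$ be orthogonal to the left-hand side. Then $W(t)v$ vanishes on $A$ for $|t|<r$. Convolve in $t$ with an even mollifier supported in $(-\eta,\eta)$. This gives $W(t)v_\eta$, where $v_\eta$ lies in the domain of every power of $H$ and $v_\eta\to v$ as $\eta\to0$. By \eqref{eq:form}, $W(t)v_\eta$ is an $H^1_{\rm loc}$ solution of the wave equation with potential $V$, and it vanishes on $A$ for $|t|<r-\eta$. Apply Tataru's theorem in each component with the Coulomb centers removed. This removal does not change distances, since centers occur only for $d\ge3$. We obtain $v_\eta=0$ on $A^{r-\eta}$, and hence $v=0$ on $A^r$. This proves \eqref{eq:BC}.

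The projection onto the left-hand side of \eqref{eq:BC} is the supremum of the range projections of the operators $W(t)1_A\in\cM$. Thus $1_{A^r}\in\cM$. Letting $r\to\infty$ and using $P\notin\cM$, we see that $A$ meets both components. So $\dist(\cdot,A)$ is finite, and it belongs to $\cC$ because its spectral projections lie in $\cM$.

Now let $F=[x_0]$. Choose a sequence $(f_n)$ that is dense in $\cC$ for locally uniform convergence. The function $g=\sum_n2^{-n}\min(1,|f_n-f_n(x_0)|)\in\cC$ vanishes exactly on $F$. By local compactness, $\dist(\cdot,\{g<1/n\})$ increases to $\dist(\cdot,F)$, so $\arctan\dist(\cdot,F)\in\cM$. If $F$ missed a component, the spectral projection of this function at $\pi/2$ would be $P$ or $1-P$. Hence $F$ meets both components and $\dist(\cdot,F)\in\cC$. Finally, $\dist(\cdot,S)=\inf_{x\in S}\dist(\cdot,[x])$ is continuous and constant on classes.
\end{proof}

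In particular, $\dist(x,F')=\dist(F,F')$ for all classes $F,F'$ and all $x\in F$. Consequently,
\begin{equation}\label{eq:lift}
\text{if $x\sim y$ and $|x-z|<\infty$, there is $w\sim z$ with $|y-w|\le|x-z|$.}
\end{equation}
The next lemma comes from the classical motion of a particle after a strong kick.

\begin{lemma}[Gradient steps preserve equivalence]\label{lem:kick}
Let $\cD$ be the space of $C^1$ functions in $\cC$ with locally Lipschitz gradient. If $f\in\cD$ and $x\sim y$, then $x+\nabla f(x)\sim y+\nabla f(y)$.
\end{lemma}

\begin{proof}
Let $g\in\cC$ be bounded. Let $u\in C_c^\infty$ be normalized and supported in one component, and put $u_\tau=e^{if/(2\tau)}u$ for $0<\tau\le1$. We show that
\begin{equation}\label{eq:classical}
\int g\,|e^{-i\tau H}u_\tau|^2dx\longrightarrow\int g(x+\nabla f(x))\,|u(x)|^2dx\qquad(\tau\to0).
\end{equation}
For the free evolution and $\xi\in\R^d$,
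\[
\int e^{i\xi\cdot x}|e^{i\tau\Delta}u_\tau|^2dx
=e^{i\tau|\xi|^2}\int e^{i\xi\cdot x}\,e^{i(f(x+2\tau\xi)-f(x))/(2\tau)}\,\overline{u(x)}\,u(x+2\tau\xi)\,dx .
\]
The right-hand side tends to $\int e^{i\xi\cdot(x+\nabla f(x))}|u|^2dx$. By L\'evy's continuity theorem, \eqref{eq:classical} holds with $-\Delta$ in place of $H$.

It remains to compare the two evolutions. Let $\psi(s)=e^{-isH}u_\tau$. Conservation of energy and \eqref{eq:form} give $\norm{\nabla\psi(s)}\le C/\tau$. Let $\chi_R=\chi(\cdot/R)$, $R\ge1$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on a ball about the origin containing the support of $u$. Then $z=\chi_R\psi$ solves
\[
i\partial_sz+\Delta z=(V-V_c)z+V_cz+2\nabla\chi_R\cdot\nabla\psi+(\Delta\chi_R)\psi,\qquad z(0)=u_\tau .
\]
For $d\ge3$ we have Kato's smoothing estimate $\int_\R\norm{|x|^{-1}e^{is\Delta}v}^2ds\le C\norm v^2$ \cite{KY}. By duality it gives $\norm{\int_0^\tau e^{-is\Delta}V_cz(s)\,ds}\le C\sqrt\tau$. Duhamel's formula now yields
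\[
\delta:=\norm{\chi_R\psi(\tau)-e^{i\tau\Delta}u_\tau}\le\tau\sup_{\operatorname{supp}\chi_R}|V-V_c|+C\sqrt\tau+C/R,
\]
with $C$ independent of $\tau$ and $R$. Moreover, $\norm{(1-\chi_R)\psi(\tau)}^2\le1-\norm{\chi_R\psi(\tau)}^2\le2\delta$. Letting $\tau\to0$ and then $R\to\infty$ gives $\norm{\psi(\tau)-e^{i\tau\Delta}u_\tau}\to0$, and \eqref{eq:classical} follows.

The operators $e^{-if/(2\tau)}e^{i\tau H}g\,e^{-i\tau H}e^{if/(2\tau)}\in\cM$ are uniformly bounded and commute with $P$. By \eqref{eq:classical} and polarization, they converge weakly to multiplication by $g(x+\nabla f(x))$. This function therefore lies in $\cC$. Since the bounded elements of $\cC$ separate the classes, the claim follows.
\end{proof}

\subsection{Geometry of the classes}

For $S\subset Z$, let $\conv S$ be the union of the convex hulls of $S\cap Z_1$ and $S\cap Z_2$. We first find a class with one point in each component. This allows us to separate $V$ from $-\Delta$.

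\begin{lemma}[A common center]\label{lem:center}
The origins of $Z_1$ and $Z_2$ can be chosen so that:
\begin{itemize}
\item[(i)] $|x|^2\in\cD$, and $x\sim y$ implies $\kappa x\sim\kappa y$ for all $\kappa\in\R$;
\item[(ii)] $\dist(\cdot,\conv F)^2\in\cD$ for every class $F$, and $\cD$ separates the classes;
\item[(iii)] $-\Delta$ is affiliated with $\cM$, and $\arctan V\in\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
We use twice that, for smooth $f$,
\begin{equation}\label{eq:conj}
e^{-if}He^{if}-e^{if}He^{-if}=2(p\cdot\nabla f+\nabla f\cdot p)\quad\text{on }C_c^\infty .
\end{equation}

\emph{Step 1: there is a nonempty compact saturated set.} Suppose not. Then every $f\in\cC$ with a finite limit at infinity in each component is constant on each component. Otherwise it would take a value different from both limits, and that level set would be compact.

By \eqref{eq:lift}, the function $\max_{|z-x|\le r}\mu(z)-\mu(x)$ lies in $\cC$ for each $r>0$. It tends to $r|a_j|$ at infinity in $Z_j$, so it equals $r|a_j|$ there. Thus $\mu_j$ is $|a_j|$-Lipschitz. If $a_j=0$, this gives $m_j=0$. If $a_j\neq0$, then $t\mapsto m_j(x+ta_j)$ is nonincreasing and tends to $0$ at both ends, so again $m_j=0$. By Lemma \ref{lem:equi}, $\mu_1$ and $\mu_2$ have the same range. Hence $a_1,a_2\ne0$, and $V$ has a finite limit at infinity in each component. Let $V_\infty$ be the corresponding locally constant function.

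By \eqref{eq:conj} with $f=\mu$ and (F1), $\cM$ contains the operators that translate each $Z_j$ by $sa_j$, $s\in\R$. Conjugate $H$ by them and let $s\to\infty$. By (F2), $-\Delta+V_\infty$ is affiliated. By (F1), so is $V-V_\infty$. Thus $\arctan(V-V_\infty)\in\cC$, and this function tends to zero at infinity. It follows that $V=V_\infty$. This is impossible, because $-\Delta$ has no eigenvalue.

\emph{Step 2: if $S$ is nonempty, compact and saturated, so is $\conv S$.} For $x\in Z_j$ put
\[
h(x):=\limsup_{z\in Z_j,\ |z|\to\infty}\big(\dist(z,S)-|x-z|\big)=\max_{|e|=1}\Big(e\cdot x-\max_{s\in S\cap Z_j}e\cdot s\Big).
\]
If $x\sim y$, the points $w$ given by \eqref{eq:lift} satisfy $\dist(w,S)=\dist(z,S)$, so they tend to infinity with $z$. Hence $h(y)\ge h(x)$, and by symmetry $h$ is constant on classes. Finally, $\conv S=\{h\le0\}$.

\emph{Step 3: the center.} Among the nonempty compact saturated sets $S=S_1\sqcup S_2$ with convex parts, choose one that minimizes $\dim S_1+\dim S_2$. Let $\pi$ be the nearest-point map onto $S$. The function $-\dist(\cdot,S)^2\in\cD$ has gradient $2(\pi x-x)$. By Lemma \ref{lem:kick}, the set
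\[
U=\{x:\ \dist(2\pi x-x,S)<\dist(x,S)\}
\]
is saturated. Let $L_j$ be the direction space of the affine hull of $S_j$. A point $x\in Z_j$ lies outside $U$ exactly when $\pi(2\pi x-x)=\pi x$, that is, when $x-\pi x\perp L_j$. So $Z_j\setminus U=S_j+L_j^\perp$, and $U$ meets $Z_j$ exactly when $S_j$ is not a point.

Suppose that $U\ne\emptyset$. Then $U$ meets both components, and on $S_j$ the function $\dist(\cdot,U)$ is the distance to the relative boundary of $S_j$. It is concave, and it is not constant on any relatively open subset of $S_j$. Its maximizers in $S$ form a nonempty compact saturated set with convex parts of smaller dimension, a contradiction. Hence $S_1$ and $S_2$ are points, and we take them as origins.

\emph{Step 4: conclusion.} Now $|x|^2=\dist(x,S)^2\in\cD$, and Lemma \ref{lem:kick} with $f=(\kappa-1)|x|^2/2$ gives (i). Each class $F$ lies in a set $\{|x|=r\}$, so it is compact and $F=\conv F\cap\{|x|=r\}$. With Step 2, this gives (ii).

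By \eqref{eq:conj} with $f=|x|^2$ and (F1), $\cM$ contains the unitary dilations. Hence $-\Delta+\kappa^2V(\kappa x)$ is affiliated for all $\kappa>0$. For $u\in C_c^\infty$ we have $\kappa^2V(\kappa x)u\to0$ in $L^2$ as $\kappa\to0$; the Coulomb terms are $O(\kappa)$ by Hardy's inequality. By (F2), $-\Delta$ is affiliated, and by (F1), so is $V$.
\end{proof}

We keep these origins and define the linear spaces
\[
G_x:=\{\nabla f(x):f\in\cD\}\ni x,\qquad \mathcal R:=\max_{x\in Z}\dim G_x .
\]
We regard $G_x$ as a subset of the component of $x$. By Lemma \ref{lem:center}(i), $G_{\kappa x}=G_x$ for $\kappa\ne0$.

\begin{lemma}[Matching of gradient spaces]\label{lem:J}
If $x\sim y$, then $\nabla f(x)\mapsto\nabla f(y)$, $f\in\cD$, defines a linear isometry $J_{xy}$ of $G_x$ onto $G_y$. It satisfies $J_{xy}x=y$ and $v\sim J_{xy}v$ for all $v\in G_x$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:kick}, $f(x+t\nabla f(x))=f(y+t\nabla f(y))$. Differentiating at $t=0$ gives $|\nabla f(x)|=|\nabla f(y)|$ for all $f\in\cD$. So $J_{xy}$ is well defined and isometric. The choice $f=|\cdot|^2/2$ gives $J_{xy}x=y$. Lemma \ref{lem:kick} applied to $f-|\cdot|^2/2$ gives $\nabla f(x)\sim\nabla f(y)$.
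\end{proof}

If $\mathcal R=d$, this lemma already provides the rigid motion that we seek. The case $\mathcal R=1<d$ will turn out to be radial. For $d\le3$ there remains only $d=3$, $\mathcal R=2$, which requires two more lemmas. In this case we call $x\ne0$ \emph{regular} if $\dim G_x=2$. Regularity is preserved by $\sim$ and by scaling. At a nonregular point $x\neq0$ we have $G_x=\R x$.

\begin{lemma}[Axial symmetry]\label{lem:axis}
Let $d=3$ and $\mathcal R=2$. Each $Z_j$ contains a line $\ell_j$ through the origin such that:
\begin{itemize}
\item[(i)] for regular $x\in Z_j$, the plane $G_x$ contains $\ell_j$, and regular points are dense in $G_x$;
\item[(ii)] rotations about $\ell_j$ map each point of $Z_j$ to an equivalent point;
\item[(iii)] a class of unit vectors meets each plane through $\ell_j$ in a finite set.
\end{itemize}
\end{lemma}

\begin{proof}
We work in one component. It contains regular points by Lemma \ref{lem:equi}. Let $x$ be any regular unit vector, and choose $f\in\cD$ with $\nabla f(x)\notin\R x$. Near $x$, the level set of $f$ in the unit sphere is a $C^1$ curve $c(s)$, with $c(0)=x$ and $|c'|=1$. Since $\mathcal R=2$, for small $s$ we have
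\[
G_{c(s)}=\operatorname{span}\{c(s),\nabla f(c(s))\}=c'(s)^\perp .
\]
Every $g\in\cD$ is therefore constant along $c$, so $c(s)\sim x$. The isometry $J_s:=J_{x,c(s)}$ maps $x$ to $c(s)$ and $\nabla f(x)$ to $\nabla f(c(s))$. Hence it is Lipschitz in $s$.

\emph{Step 1: $G_v\subset G_x$ for all $v\in G_x$.} Let $s$ be a point of differentiability of $J_s$. The bilinear form $J_s'v\cdot J_sw$ on the plane $G_x$ is skew-symmetric. It vanishes for $v=x$, because $J_s'x=c'(s)$, and so it vanishes identically. Thus
\[
J_s'v=\omega_s(v)\,c'(s)
\]
for a linear form $\omega_s$ with $\omega_s(x)=1$. Differentiating $g(J_sv)=g(v)$ for $g\in\cD$ gives $\omega_s(v)\,\nabla g(J_sv)\cdot c'(s)=0$. By continuity, first in $v$ and then in $s$, we get $\nabla g(J_sv)\cdot c'(s)=0$ for all $v$ and $s$. The case $s=0$ is the claim.

\emph{Step 2: regular points are dense in $G_x$.} Otherwise $G_x$ contains an open sector $\Sigma$ of nonregular points. Take $s$ as in Step 1 and a unit vector $v\in\Sigma$ with $\omega_s(v)\neq0$, and put $y=J_sv$. All functions in $\cD$ have radial gradients on $J_s\Sigma$. Hence $[y]$ contains the arc of unit vectors in $J_s\Sigma$. It also contains the curve $\sigma\mapsto J_\sigma v$. The tangent vectors of these two curves at $y$ span $y^\perp$.

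Let $F$ be any class of unit vectors, and let $w\in F$ be nearest to $y$. By equidistance, $y$ is a point of $[y]$ nearest to $w$. So $w-y$ is orthogonal to both tangent vectors, and $w=\pm y$. The unit sphere thus meets at most two classes. Then $f$ is constant on it, which contradicts $\nabla f(x)\notin\R x$.

\emph{Step 3: the axis.} Steps 1 and 2 hold for every regular point. By Step 1, two distinct planes $G_y,G_z$, with $y,z$ regular, intersect in a line without regular points.

The planes $G_{c(s)}$ depend continuously on $s$. They are not constant on any interval, since a sphere contains no segment. Choose an interval $I$ on which $G_{c(s)}\ne G_x$. The line $G_{c(s)}\cap G_x$ depends continuously on $s\in I$, and by Step 2 it cannot sweep out a sector. It is therefore a fixed line $\ell$. Suppose that $y$ is regular and $\ell\not\subset G_y$. For $s\in I$, the plane $G_{c(s)}$ is spanned by $\ell$ and the line $G_{c(s)}\cap G_y$. The latter line is then not constant, so it sweeps out a sector of $G_y$, which contradicts Step 2. This proves (i).

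It follows that $G_y\subset\ell+\R y$ for all $y\notin\ell$. Every $g\in\cD$ is thus invariant under rotations about $\ell$, which gives (ii). In particular, no point of $\ell$ is regular.

\emph{Step 4: finiteness.} Let $\Pi$ be a plane through $\ell$, and let $F_0$ be the class of a regular unit vector. For $y\in F_0\cap\Pi$ we have $G_y=\Pi$, so some $g\in\cD$ has a nonzero derivative at $y$ along the unit circle of $\Pi$. The compact set $F_0\cap\Pi$ is therefore discrete, and hence finite. Let $F$ be any other class of unit vectors. Every point of $F\cap\Pi$ has distance $\dist(F,F_0)$ from $F_0$, and by (ii) this distance is attained in $\Pi$. Only finitely many points of the unit circle have a given distance from the finite set $F_0\cap\Pi$. This proves (iii).
\end{proof}

Lemma \ref{lem:J} matches a meridian plane of $Z_1$ with one of $Z_2$, but it need not match the axes. To match them we return to the Schr\"odinger equation.

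\begin{lemma}[Poles are equivalent to poles]\label{lem:parity}
Let $d=3$ and $\mathcal R=2$. The class $F$ of a unit vector in $\ell_1$ contains a point of $\ell_2$.
\end{lemma}

\begin{proof}
Since $P\notin\cM=\cM''$, some self-adjoint $B\in\cM'$ does not commute with $P$. The polar decomposition of $(1-P)BP$ gives a nonzero partial isometry $Y\in\cM'$ from $L^2(Z_1)$ to $L^2(Z_2)$. By Lemma \ref{lem:center} and (F1), the oscillator $-\Delta+|x|^2$ is affiliated with $\cM$, so $Y$ commutes with its spectral projections. Hence the range of $Y^*Y$ contains an eigenfunction $u_1\neq0$ of the oscillator, and $u_2=Yu_1$ is an eigenfunction too. Each $u_j$ is a polynomial times $e^{-|x|^2/2}$ on $Z_j$, and
\[
\scp{u_1,Au_1}=\scp{u_2,Au_2}\qquad\text{for all }A\in\cM .
\]

Let $U_\delta$ be the set of $x\ne0$ such that $x/|x|$ has angular distance less than $\delta$ from $F$. It is open and saturated, so $1_{U_\delta}\in\cM$ by Lemma \ref{lem:equi}. The two functions $M_j(\delta)=\int_{U_\delta}|u_j|^2dx$ therefore coincide.

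Let $\theta\in[0,\pi]$ be the polar angle about $\ell_j$. Integrating $|u_j|^2$ over the radius and the azimuth gives a measure $w_j(\cos\theta)\sin\theta\,d\theta$, where $w_j$ is a nonzero polynomial that is nonnegative on $[-1,1]$. The primitive
\[
\Theta_j(\theta)=\int_0^\theta w_j(\cos t)\sin t\,dt
\]
is entire, and it is even about both $0$ and $\pi$. By Lemma \ref{lem:axis}, $F\cap Z_j$ consists of finitely many circles $\theta=\theta_i\in(0,\pi)$ and possibly poles. For small $\delta>0$, each circle contributes $\Theta_j(\theta_i+\delta)-\Theta_j(\theta_i-\delta)$ to $M_j(\delta)$. This is an \emph{odd} entire function of $\delta$. A pole contributes $\Theta_j(\delta)$ or $\Theta_j(\pi)-\Theta_j(\pi-\delta)$. This is an \emph{even} entire function, and it is positive for small $\delta>0$.

Thus $M_j$ agrees, for small $\delta>0$, with an entire function whose even part is nonzero exactly when $F\cap Z_j$ contains a pole. Since $M_1=M_2$, the claim follows.
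\end{proof}

\subsection{Uniqueness and its sharpness}

We can now prove the main result. To include a statement for higher dimensions, call $x$ a \emph{marked point} of a function if $x$ is a local minimum point and no other local minimum point has the same value.

\begin{theorem}[Global identifiability of dipole and potential]\label{thm:main}
Let $T>0$, and let two systems on $\R^d$ satisfy Assumption \ref{ass}, with $\mu_1$ nonconstant. Assume that $\varphi_1=\varphi_2\not\equiv0$ on the step functions on $[0,T]$. If both dipoles are bounded, it suffices to assume this on $E_{ad}$.

If $d\le3$, there is a rigid motion $\Lambda$ such that
\begin{equation}\label{eq:concl}
\mu_1=\mu_2\circ\Lambda,\qquad V_1-\lambda_1=(V_2-\lambda_2)\circ\Lambda .
\end{equation}
The same holds for any $d$ if $V_1$ or $\mu_1$ has $d+1$ affinely independent marked points.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:data}, condition \eqref{eq:standing} holds. Choose the origins as in Lemma \ref{lem:center}. Since $\mu$ and $\arctan V$ belong to $\cC$, it suffices to find an orthogonal map $\Lambda:Z_1\to Z_2$ with $v\sim\Lambda v$ for all $v$.

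If $\mathcal R=d$, Lemmas \ref{lem:equi} and \ref{lem:J} give equivalent points $x\in Z_1$ and $y\in Z_2$ with $\dim G_x=d$. We take $\Lambda=J_{xy}$.

If $\mathcal R=1<d$, all functions in $\cD$ have radial gradients, so they are radial on each component. As every class meets both components, the classes are the sets $\{x\in Z:|x|=r\}$. Any orthogonal map will do.

Let $d=3$ and $\mathcal R=2$. Lemma \ref{lem:parity} gives equivalent unit vectors $e_1\in\ell_1$ and $e_2\in\ell_2$. By Lemma \ref{lem:axis}, $e_2$ is isolated in its class, and there are regular points $x$ arbitrarily close to $e_1$. By \eqref{eq:lift}, there is $y\sim x$ with $|y-e_2|\le|x-e_1|$. Since $e_1\in G_x$, Lemma \ref{lem:J} gives $J_{xy}e_1\sim e_2$ and
\[
|J_{xy}e_1-e_2|\le|J_{xy}(e_1-x)|+|y-e_2|\le2|x-e_1| .
\]
For $x$ close enough to $e_1$, it follows that $J_{xy}e_1=e_2$. Extend $J_{xy}$ to an orthogonal map $\Lambda$. It conjugates the rotations about $\ell_1$ to those about $\ell_2$. Every point of $Z_1$ is obtained from a point of $G_x$ by such a rotation. By Lemma \ref{lem:axis}(ii), $v\sim\Lambda v$ for all $v$. This completes the case $d\le3$.

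Finally, let $x_0,\dots,x_d\in Z_1$ be affinely independent marked points. By \eqref{eq:lift}, a point equivalent to a local minimum point of a function in $\cC$ is again a local minimum point. Hence $[x_i]\cap Z_1=\{x_i\}$. By Lemma \ref{lem:center}(ii), $x-x_i\in G_x$ for all $x\in Z_1$ and all $i$. So $\mathcal R=d$, and the first case applies.
\end{proof}

When only the dipole is unknown, the theorem provides a counterpart of the observability condition in \cite{BCS}. From now on, $V$ and $\mu$ are again functions on $\R^d$.

\begin{corollary}[Solutions of the min-max problem]\label{cor:obs}
Fix $V,\psi_0,\psi_1$ as in Assumption \ref{ass}(a),(c). Assume that $d\le3$, or that $V$ has $d+1$ affinely independent marked points. Let $\mu,\nu\in C_0(\R^d)$.
\begin{itemize}
\item[(i)] If $V$ has no symmetry and $\psi_1\ne0$, then $\varphi(\mu,\cdot)=\varphi(\nu,\cdot)$ on $E_{ad}$ only if $\mu=\nu$.
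\item[(ii)] If $\psi_1=\psi_0$ and $\lambda$ is simple, then $\varphi(\mu,\cdot)=\varphi(\nu,\cdot)$ on $E_{ad}$ if and only if $\mu=\nu\circ\Lambda$ for a rigid motion with $V\circ\Lambda=V$.
\end{itemize}
\end{corollary}

\begin{proof}
The case $\mu=\nu=0$ is trivial, so we may assume that $\mu\ne0$. Then $\mu$ is nonconstant. In (ii) we have $|\varphi(\mu,0)|=1$, and Theorem \ref{thm:main} gives one implication. The other holds because $\psi_0\circ\Lambda$ is a unimodular multiple of $\psi_0$.

For (i), by Theorem \ref{thm:main} it suffices to show that $\varphi(\mu,\cdot)\not\equiv0$. Let $\cM_1$ be the von Neumann algebra generated by $-\Delta+V$ and $\mu$. Apply the construction of this section to two identical copies of $(V,\mu,\psi_0)$. Then $\cM=\{A\oplus A:A\in\cM_1\}$, so \eqref{eq:standing} holds. We have $\mathcal R=d$, because in the other two cases of the preceding proof $V$ is invariant under rotations.

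The set $O=\{x\in Z_1:\dim G_x=d\}$ is open and nonempty. If $x\in O$ and $x\sim y\in Z_1$, then $V\circ J_{xy}=V$. So $J_{xy}$ is the identity and $y=x$. By Lemma \ref{lem:equi}, the functions $|\cdot-x|$, $x\in O$, are affiliated with $\cM_1$. They separate points, so $\cM_1$ contains $L^\infty(\R^d)$. A projection commuting with $\cM_1$ is therefore an indicator function. By Lemma \ref{lem:center}(iii) it commutes with $e^{\Delta}$, whose kernel is positive, so it is $0$ or $1$. Hence $\cM_1$ consists of all bounded operators.

If $\varphi(\mu,\cdot)\equiv0$, then Lemma \ref{lem:data}, with the second detector equal to zero, gives $\scp{\psi_1,A\psi_0}=0$ for all $A\in\cM_1$. This contradicts $\psi_1\ne0$.
\end{proof}

The parity argument of Lemma \ref{lem:parity} uses the weight $\sin\theta$ on the two-sphere. On the three-sphere the weight is $\sin^2\theta$, and poles contribute odd functions as well. The next result shows that uniqueness itself fails there. The construction adapts the representation-theoretic mechanism behind isospectral examples \cite{Sunada}, in particular those with mixed boundary conditions \cite{LPP}.

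\begin{theorem}[Failure in every dimension $d\ge4$]\label{thm:four}
Let $d\ge4$ and $V=|x|^2$, and let $\psi_0=\psi_1$ be the normalized ground state. Write $x=(y,z,w)\in\R\times\R^3\times\R^{d-4}$ and set
\[
\mu(x)=\big(y^4-6y^2|z|^2+|z|^4\big)e^{-|x|^2}.
\]
Then $\varphi(\mu,\epsilon)=\varphi(-\mu,\epsilon)$ for all $T>0$ and all $\epsilon\in L^2(0,T;\R)$. However, no rigid motion $\Lambda$ satisfies $-\mu=\mu\circ\Lambda$.
\end{theorem}

\begin{proof}
The evolution preserves the space of functions $u(y,|z|,w)$ that are radial in $z$. The map $u\mapsto\sqrt{2\pi}\,\rho\,u(y,|\rho|,w)$ is unitary from this space onto the functions of $\xi=(y,\rho,w)\in\R^{d-2}$ that are odd in $\rho$. It carries $-\Delta+|x|^2$ to $-\Delta+|\xi|^2$, as one checks on polynomials times the Gaussian. It carries $\mu$ to
\[
\widetilde\mu(\xi)=\operatorname{Re}\big((y+i\rho)^4\big)\,e^{-|\xi|^2}.
\]
For $e\in\R^2$ let $h_e=c\,(e_1y+e_2\rho)e^{-|\xi|^2/2}$, with $c>0$ such that $\norm{h_e}=|e|$. The ground state is mapped to $h_{(0,1)}$.

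Let $\widetilde U$ be the propagator of $-\Delta+|\xi|^2+\epsilon(t)\widetilde\mu$ on all of $L^2(\R^{d-2})$. It commutes with the reflections $y\mapsto-y$, $\rho\mapsto-\rho$ and $y\leftrightarrow\rho$. The bilinear form $\scp{h_e,\widetilde Uh_{e'}}$ is invariant under these reflections, so it equals $\beta\,e\cdot e'$ for some $\beta\in\mathbb C$. Thus $\varphi(\mu,\epsilon)=\beta$. The rotation by $\pi/4$ in the $(y,\rho)$-plane preserves the oscillator and changes $\widetilde\mu$ into $-\widetilde\mu$. Hence $\varphi(-\mu,\epsilon)=\scp{h_e,\widetilde Uh_e}$ for a unit vector $e$, and this is again $\beta$.

Write $y+i|z|=re^{i\theta}$ with $\theta\in[0,\pi]$, so that $\mu=r^4\cos(4\theta)e^{-r^2-|w|^2}$. The maximum of $\mu$ is attained on two points and a two-sphere, at $\theta=0,\pi$ and $\theta=\pi/2$. The maximum of $-\mu$ is attained on two disjoint two-spheres, at $\theta=\pi/4$ and $\theta=3\pi/4$. These sets are not congruent.
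\end{proof}

\section{A globally convergent greedy algorithm}\label{sec:greedy}

We turn to the second question of Section \ref{sec:setting}. At step $k$, the GR algorithm fits the basis element $B_{k+1}$ by a combination of $B_1,\dots,B_k$. It then chooses a field that best separates the two responses. For a linear problem, this one pair represents all the ambiguities that arise at that step. For a nonlinear problem it does not.

\begin{example}[The GR algorithm can fail]\label{ex:GR}
Consider the three-level test of \cite[Section 6.2]{BCS}. The internal Hamiltonian is diagonal with distinct eigenvalues, $\psi_0=(1,0,0)^\top$ and $\psi_1=(0,0,1)^\top$. The basis consists of the six canonical symmetric matrices. Its first four elements do not couple the third level to the others, so $\varphi$ vanishes identically on their span. Every field is then a maximizer in the first four steps, and $\epsilon^1=\dots=\epsilon^4=0$ is a valid outcome. Whatever the last two fields are, the data amount to an analytic map $\R^6\to\R^4$. By the constant rank theorem, for almost every $\mu^\star$ the online problem has a manifold of exact solutions of dimension at least two.

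On the other hand, the proof of Lemma \ref{lem:data} applies to matrices. Inserting spectral projections of the internal Hamiltonian between factors $\mu$ shows that the full response determines
\[
\mu_{31},\quad \mu_{31}\mu_{11},\quad \mu_{33}\mu_{31},\quad \mu_{31}\mu_{12}^2,\quad \mu_{32}\mu_{21},\quad \mu_{32}\mu_{22}\mu_{21}.
\]
So \eqref{eq:minmax} has at most two solutions when the off-diagonal entries of $\mu^\star$ are nonzero.
\end{example}

The optimized algorithm of \cite{BCS} maximizes the discrimination over all remaining basis elements. Algorithm \ref{alg} maximizes it over all pairs of operators that the previous fields do not separate. Like the GR algorithm, it uses no laboratory data.

The setting is now general. The internal Hamiltonian is any known self-adjoint operator on a Hilbert space, $\psi_0$ and $\psi_1$ are known unit vectors, and $\cK$ is a norm-compact set of bounded self-adjoint operators. Duhamel's formula gives
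\begin{equation}\label{eq:Lip}
D(\mu,\nu):=\max_{\epsilon\in E_{ad}}|\varphi(\mu,\epsilon)-\varphi(\nu,\epsilon)|\le L\norm{\mu-\nu},\qquad L:=\varrho\sqrt T .
\end{equation}
The $n$-th Dyson term is the integral of a bounded kernel against $\epsilon(t_1)\cdots\epsilon(t_n)$, and its modulus is at most $(L\norm\mu)^n/n!$. Hence $\varphi$ is continuous on the compact space $\cK\times E_{ad}$, where $E_{ad}$ carries the weak topology. All extrema in \eqref{eq:Lip} and in Algorithm \ref{alg} are therefore attained.

\begin{algorithm}[ht]
\caption{Pairwise Greedy Reconstruction Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A compact set $\cK$ of dipole operators.
\STATE Set $\cN_0=\cK\times\cK$.
\FOR{$k=0,1,2,\dots$}
\STATE \underline{Discriminatory step}: Find $(\mu^k,\nu^k)\in\cN_k$ and $\epsilon^{k+1}\in E_{ad}$ that attain
\[
\sigma_k:=\max_{(\mu,\nu)\in\cN_k}\ \max_{\epsilon\in E_{ad}}|\varphi(\mu,\epsilon)-\varphi(\nu,\epsilon)| .
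\]
\STATE If $\sigma_k=0$, \textbf{stop} and return $\epsilon^1,\dots,\epsilon^k$.
\STATE \underline{Fitting step}: Let $\cN_{k+1}$ be the set of solutions of
\[
\min_{(\mu,\nu)\in\cK\times\cK}\ \sum_{n=1}^{k+1}|\varphi(\mu,\epsilon^n)-\varphi(\nu,\epsilon^n)|^2 .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimum in the fitting step is zero. So $\cN_k$ is the compact set of pairs that give the same data for $\epsilon^1,\dots,\epsilon^k$. The sequences generated are of the kind that defines the eluder dimension \cite{RVR}, and the proof below combines a standard covering argument with a Noetherian one.

\begin{theorem}[Global convergence and finite termination]\label{thm:greedy}
For every choice of maximizers in Algorithm \ref{alg}, the following statements hold.
\begin{itemize}
\item[(i)] For every $\mu^\star\in\cK$, every solution $\mu$ of \eqref{eq:online} satisfies $D(\mu^\star,\mu)\le\sigma_k$. If $\sigma_k=0$, then \eqref{eq:minmax} and \eqref{eq:online} have the same solutions.
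\item[(ii)] The sequence $(\sigma_k)$ is nonincreasing. If $\cK$ is covered by $N$ balls of radius $\eta$, then $\sigma_k\le4L\eta$ at every step $k\ge N^2$. In particular, either the algorithm stops or $\sigma_k\to0$.
\item[(iii)] If $\cK$ lies in a finite-dimensional space, the algorithm stops after finitely many steps.
\end{itemize}
\end{theorem}

\begin{proof}
The solutions of \eqref{eq:online} are the $\mu$ with $(\mu^\star,\mu)\in\cN_k$, and those of \eqref{eq:minmax} are the $\mu$ with $D(\mu^\star,\mu)=0$. This gives (i).

The sets $\cN_k$ decrease, so $\sigma_k$ is nonincreasing. If $k\ge N^2$, there are indices $0\le j<l\le k$ such that $\mu^j,\mu^l$ lie in a common ball of the covering, and so do $\nu^j,\nu^l$. Since $(\mu^l,\nu^l)\in\cN_{j+1}$, we have $\varphi(\mu^l,\epsilon^{j+1})=\varphi(\nu^l,\epsilon^{j+1})$. By \eqref{eq:Lip},
\[
\sigma_k\le\sigma_j=|\varphi(\mu^j,\epsilon^{j+1})-\varphi(\nu^j,\epsilon^{j+1})|\le L\norm{\mu^j-\mu^l}+L\norm{\nu^j-\nu^l}\le4L\eta .
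\]

For (iii), write $\mu(\alpha)=\sum_{j=1}^K\alpha_jB_j$ with linearly independent $B_j$, so that $\cK=\mu(Q)$ for a compact set $Q\subset\R^K$. By the Dyson series, the functions $\varphi(\mu(\alpha),\epsilon^n)-\varphi(\mu(\beta),\epsilon^n)$ are entire in $(\alpha,\beta)\in\mathbb C^{2K}$. A decreasing sequence of complex analytic sets is stationary on every compact set \cite[Chapter 5]{GR}. If the algorithm never stopped, we would thus have $\cN_{k+1}=\cN_k$ for some $k$. But $\sigma_k>0$ means that $(\mu^k,\nu^k)\in\cN_k\setminus\cN_{k+1}$.
\end{proof}

Section \ref{sec:ident} turns this convergence of responses into convergence of dipoles.

\begin{corollary}[Reconstruction of the dipole function]\label{cor:rec}
Let $V,\psi_0,\psi_1$ satisfy the hypotheses of Corollary \ref{cor:obs}(i), with $\norm{\psi_1}=1$. Run Algorithm \ref{alg} on a compact set $\cK\subset C_0(\R^d)$.
\begin{itemize}
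\item[(i)] If the algorithm stops, then $\mu^\star$ is the only solution of \eqref{eq:online}, for every $\mu^\star\in\cK$. Otherwise, all solutions of \eqref{eq:online} tend to $\mu^\star$ in the supremum norm as $k\to\infty$, uniformly in $\mu^\star\in\cK$.
\item[(ii)] Let $\cK=\mu(Q)$ as above, with $Q\subset\R^K$ a closed ball. Then the algorithm stops, and there are $C,\gamma>0$ with the following property. If the data for $\mu(\alpha^\star)$, $\alpha^\star\in Q$, are perturbed by an error of Euclidean norm at most $\delta$, then every solution $\mu(\alpha)$ of the perturbed online problem satisfies $|\alpha-\alpha^\star|\le C\delta^\gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
By Corollary \ref{cor:obs}, the continuous function $D$ vanishes only on the diagonal of $\cK\times\cK$. It is thus bounded away from zero on each compact set $\{\norm{\mu-\nu}\ge\eta\}$, $\eta>0$. Now (i) follows from Theorem \ref{thm:greedy}.

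In (ii), let $k$ be the final step. The real analytic function
\[
\mathcal J(\alpha,\beta)=\sum_{n=1}^k|\varphi(\mu(\alpha),\epsilon^n)-\varphi(\mu(\beta),\epsilon^n)|^2
\]
vanishes on the compact semianalytic set $Q\times Q$ only where $\alpha=\beta$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BiM} therefore gives $|\alpha-\beta|\le C\mathcal J(\alpha,\beta)^{\gamma/2}$ on $Q\times Q$. A solution of the perturbed problem has residual at most $\delta$, so $\mathcal J(\alpha,\alpha^\star)\le4\delta^2$.
\end{proof}

\begin{remark}[Number of laboratory experiments]
Theorem \ref{thm:greedy}(iii) does not bound the number of steps in terms of $K$. The number of experiments can nevertheless be reduced afterwards. By Sontag's theorem \cite{Sontag}, for an analytic response with $K$ parameters and a connected analytic family of experiments, $2K+1$ generic experiments separate every pair that the whole family separates. This applies to the fields of norm less than $\varrho$ in the span of $\epsilon^1,\dots,\epsilon^k$.
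\end{remark}

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{ass}, and in dimension at most three, a nonzero response determines a nonconstant dipole and the potential, up to a rigid motion and a shift of the energy. This fails in every higher dimension. For dipoles vanishing at infinity and $d\le3$, the absence of symmetries of the potential plays the role that observability plays in \cite{BCS}. Under this condition, the pairwise greedy algorithm reconstructs the dipole globally on compact sets, with arbitrarily weak fields and an arbitrarily short final time.

The convergence results assume that all subproblems are solved globally. They do not assert that the online problem is convex, and they do not bound the computational cost. Quantitative stability for infinite-dimensional sets $\cK$, and uniqueness from the populations $|\varphi|^2$ alone, are not addressed by our arguments.

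\end{document}
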